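\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Quantum Learning Polynomial Threshold Functions w.r.t.\ Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum examples are known to help in learning parities w.r.t.\ product distributions. We determine how much they help for signs of real polynomials. Fix a degree $d\geq1$ and a known product distribution on $\{-1,1\}^n$ whose biases are bounded away from $\pm1$. We show that every polynomial threshold function of degree $d$ can be learned to error $\varepsilon$ from $n^{d-1/2}(\ln(n)/\varepsilon)^{\mathcal O(1)}$ noiseless quantum examples. The learner is improper, uses only non-adaptive single-qubit measurements, and runs in time polynomial in $n$ and $1/\varepsilon$. For sufficiently small constant $\varepsilon$, every quantum learner needs $\Omega(n^{d-1/2}/\ln n)$ examples, while the classical sample complexity is $\Theta(n^d)$. The upper bound rests on a result about arbitrary Boolean functions: if the Boolean surface area is polylogarithmic, then the degree-$d$ Fourier coefficients can be estimated to constant Euclidean error from $\tilde{\mathcal O}(n^{d-1/2})$ quantum examples. The lower bound is an instance of a general limitation. For constant error, and up to a logarithm and a constant factor in the error, quantum examples save at most a factor of the total influence of the concept class.
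\end{abstract}

\maketitle

\section{Introduction}

A quantum example \cite{BJ} presents the whole graph of a Boolean function in one superposition. How much this is worth depends on the input distribution. If the learner has to cope with every distribution, the quantum and classical sample complexities agree up to constant factors \cite{AdW}. For the uniform distribution, on the other hand, the Bernstein--Vazirani algorithm \cite{BV} identifies a parity on $n$ bits from a constant number of quantum examples. Caro \cite{Caro} used the biased Fourier transform of \cite{KRS} to show that $\mathcal O(\ln n)$ examples still suffice for product distributions of bounded bias. He asked which other function classes admit an advantage in sample or time complexity.

Parities are linear over $\mathbb F_2$, and their example states inherit this algebraic structure. The standard classifiers of learning theory are instead signs of real polynomials: halfspaces and, more generally, polynomial threshold functions (PTFs). Most of their Fourier weight lies at low degree, where it may be spread over $n^d$ coefficients, and Fourier sampling does not reveal the signs of these coefficients.

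We show that quantum examples nevertheless save a factor of $\sqrt n$ in every fixed degree, and no more, up to logarithms. The saving comes from the decision boundary. A Boolean function has to jump there, and the jump makes its gradient visible to a measurement in the Pauli-$Y$ basis.

\subsection{Overview over the Results}
Throughout, examples are noiseless and the distribution is a known product distribution $D_\mu$. Unless stated otherwise it is $c$-bounded, i.e.\ $|\mu_i|\leq1-c$ for all $i$. The degree $d$ and the number $c>0$ are constants.

Our main result, Theorem \ref{ThmMain}, is an improper learner for degree-$d$ PTFs that uses
\[
n^{d-1/2}\,(\ln(n)/\varepsilon)^{\mathcal O(1)}
\]
quantum examples and polynomial time. It makes no assumption on margins, regularity or the size of the coefficients. Theorems \ref{ThmClassical} and \ref{ThmQuantumLower} provide lower bounds for small constant error. For such errors we obtain the following sample complexities, where the tilde hides powers of $\ln n$.
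\begin{center}
\begin{tabular}{l|cc}
 & classical examples & quantum examples\\ \hline
halfspaces & $\Theta(n)$ & $\tilde\Theta(n^{1/2})$\\
degree-$d$ PTFs & $\Theta(n^d)$ & $\tilde\Theta(n^{d-1/2})$
\end{tabular}
\end{center}
Some bound on the bias is necessary. For $\mu_i=1-2/n$ the advantage is at most logarithmic (Remark \ref{RmkBias}).

Two of the ingredients are not specific to PTFs. Theorem \ref{ThmFourier} estimates the degree-$d$ part of \emph{any} Boolean function of surface area at most $\Gamma$, to $L^2$-error $\gamma$, from $\tilde{\mathcal O}(n^{d-1/2}\Gamma^3\gamma^{-8})$ quantum examples. Theorem \ref{ThmInfluence} shows that for \emph{any} class of total influence at most $I\geq 1$, a quantum learner with error $\varepsilon$ can be replaced by a classical learner with error $4\varepsilon$ that uses $\mathcal O(I\ln(en)/\varepsilon)$ times as many examples. Parities, whose influence is of order $n$, and PTFs, whose influence is about $\sqrt n$, both attain this limit up to logarithms.

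\subsection{Related Work}
Belovs \cite{Belovs} identified the relevant variables of a majority on $k$ bits with $\mathcal O(k^{1/4})$ quantum membership queries. The closest work to ours is that of Krivcenko, Nguyen and de Wolf \cite{KNW}. They give fast quantum algorithms for linear threshold functions, with membership queries and, for homogeneous halfspaces, w.r.t.\ a Gaussian distribution. A quantum advantage in degree one is therefore not new in itself. We are not aware of an earlier $o(n^d)$ bound on the number of quantum examples for the class of all degree-$d$ PTFs on the cube, for any $d$, even in the uniform case.

For degree-$d$ polynomials over $\mathbb F_2$ and uniform inputs, \cite{ABDY} obtained the sample complexity $\Theta(n^{d-1})$, and showed that entangled measurements are needed to beat $n^d$. Access to the unitary that prepares the examples, and to its inverse, improves the dependence on $\varepsilon$ in distribution-free learning \cite{SSG}. We use copies of the state only.

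Our proofs use several known ideas. Influences were estimated by Fourier sampling in \cite{AS}. The Boolean surface area goes back to Talagrand \cite{Tal}, and we rely on the bound for PTFs from \cite{CSTVZ}, which builds on \cite{KKL}. Section \ref{SctGradient} combines weak values \cite{AAV} with Maurey's empirical method \cite{Pisier}. Reconstructing a threshold function from its low-degree coefficients is the Chow parameters problem \cite{DDFS,DK}. Our Lemma \ref{LmmAnti} is in the spirit of the anticoncentration arguments of \cite{DK}, and its proof uses decoupling as in \cite{CTV}. We need only polynomial accuracy in the coefficients because we supplement them with classical examples. The boosting update is that of \cite{TTV}, and our lower bounds follow the information-theoretic method of \cite{AdW,ACLPW}.

\subsection{Structure of the Paper}
Section \ref{SctPrelim} collects the tools and Section \ref{SctProblem} states the learning problem. Section \ref{SctGradient} contains the quantum subroutine, which Section \ref{SctUpper} turns into a learner. The lower bounds are in Section \ref{SctLower}, followed by open questions. Two proofs are deferred to Appendix \ref{SctProofs}.

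\section{Preliminaries}\label{SctPrelim}

The letter $C$ and the asymptotic notation stand for constants that depend only on $d$ and $c$. We write $L=4+\ln n$, $\sgn(0)=1$ and $\clip(t)=\max\{-1,\min\{1,t\}\}$.

\subsection{$\mu$-biased Fourier Analysis}
For $\mu\in(-1,1)^n$ let $D_\mu(x)=\prod_i\frac{1+\mu_ix_i}{2}$ on $\{-1,1\}^n$. Expectations, inner products and norms of functions refer to $D_\mu$. Put
\[
\sigma_i=\sqrt{1-\mu_i^2},\qquad \phi_i(x)=\frac{x_i-\mu_i}{\sigma_i},\qquad \phi_S=\prod_{i\in S}\phi_i .
\]
The $\phi_S$ form an orthonormal basis. We write $\hat g(S)=\E[g\phi_S]$ and $g^{=d}=\sum_{|S|=d}\hat g(S)\phi_S$. If $D_\mu$ is $c$-bounded, then $\sigma_i^2\geq c$ and $\phi_i^2\leq2/c$. Moreover, every polynomial $p$ of degree at most $d$ then satisfies the hypercontractive inequality \cite[Theorem 10.21]{OD}
\begin{equation}\label{EqHyper}
\norm p_q\leq(2q/c)^{d/2}\norm p_2\qquad(q\geq2).
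\end{equation}

We also use the invariance principle \cite[Theorem 2.1]{MOO} together with the Carbery--Wright inequality \cite{CW}, in the following form.

\begin{lemma}\label{LmmInvariance}
Let $\xi_1,\dots,\xi_n$ be independent with mean $0$, variance $1$ and $|\xi_i|\leq\sqrt{2/c}$. Let $Q=\sum_{|S|=d}Q_S\prod_{i\in S}\xi_i$ with $\sum_SQ_S^2=1$ and $\sum_{S\ni i}Q_S^2\leq\tau$ for all $i$. Then $\Prb[|Q|\leq t]\leq C(t^{1/d}+\tau^{1/(8d)})$ for all $t>0$.
\end{lemma}

\subsection{Influences and Surface Area}
Let $x^i$ be $x$ with the $i$-th bit flipped. For $f:\{-1,1\}^n\to\{-1,1\}$ let $P_i=\{x:f(x)\neq f(x^i)\}$, let $I_i=D_\mu(P_i)$, and let $s_f=\sum_i\one_{P_i}$ be the sensitivity. We have $\sum_{S\ni i}\hat f(S)^2=\sigma_i^2I_i$. The \emph{total influence} and the \emph{surface area} of $f$ are
\[
\Inf(f)=\sum_i\sigma_i^2I_i=\sum_S|S|\hat f(S)^2,\qquad \Gamma(f)=\E\sqrt{s_f}.
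\]
Since $s_f\leq n$, we have $\sum_iI_i\leq\Gamma(f)\sqrt n$. For real-valued $g$ we put $\Delta_i(g)=\E|g(x)-g(x^i)|$.

A \emph{degree-$d$ PTF} is a function $f=\sgn(p)$ with $\deg p\leq d$. After adding a small constant to $p$ we may assume $fp>0$ everywhere. For the uniform distribution, \cite[Theorem 1.1]{CSTVZ} states that every degree-$d$ PTF has $\Gamma(f)\leq C_d(\ln(en))^{C_d}$. Appendix \ref{SctProofs} deduces the biased version:

\begin{lemma}\label{LmmSurface}
If $D_\mu$ is $c$-bounded, there is a number $\Gamma_*$ with $1\leq\Gamma_*\leq CL^C$ such that $\Gamma(f)\leq\Gamma_*$ for all degree-$d$ PTFs $f$. Moreover, $\sum_i\Delta_i(\clip(q))\leq2\Gamma_*\sqrt n$ for all polynomials $q$ of degree at most $d$.
\end{lemma}

\subsection{$\mu$-biased Quantum Fourier Sampling}
The quantum example state of $f$ is
\[
|\psi_f\rangle=\sum_x\sqrt{D_\mu(x)}\,\Big|x,\frac{1-f(x)}2\Big\rangle .
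\]
Measuring it in the computational basis gives a classical example $(x,f(x))$. For a real function $g$ write $|\Psi_g\rangle=\sum_x\sqrt{D_\mu(x)}\,g(x)|x\rangle$. A Hadamard gate on the label qubit maps $|\psi_f\rangle$ to $(|\Psi_1\rangle|0\rangle+|\Psi_f\rangle|1\rangle)/\sqrt2$. Measuring that qubit thus leaves $|\Psi_f\rangle$ with probability $\frac12$. The vectors $|\Psi_{\phi_S}\rangle$ form an orthonormal product basis, and measuring $|\Psi_f\rangle$ in it returns $S$ with probability $\hat f(S)^2$ \cite{KRS}. We call $S$ a \emph{Fourier sample}.

\subsection{Tools from Learning and Information Theory}
Let $V$ be a space of functions that contains the constants and has dimension at most $N$. Let $|r|\leq2$ be a fixed function, and let $\hat\E$ denote the mean over $m\geq N$ independent points drawn from $D_\mu$. Then
\begin{equation}\label{EqVC}
\E\sup_{q\in V}\big|\hat\E[r\clip(q)]-\E[r\clip(q)]\big|\leq C\sqrt{N\ln(em)/m}.
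\end{equation}
Indeed, $\clip(q)=\frac12\int_{-1}^1\sgn(q-\theta)\,d\theta$ and $\{\sgn(q):q\in V\}$ has VC dimension at most $N$. So \eqref{EqVC} follows from symmetrization and the lemmas of Sauer and Massart \cite{SSBD}.

Information is measured in nats. We use Fano's inequality in the following form. Suppose that an output $h$ is correct for a random target $a$ with probability at least $\frac23$, and that every fixed output is correct for a set of targets of prior probability at most $e^{-\rho}$. Then
\begin{equation}\label{EqFano}
I(a:h)\geq\tfrac23\rho-\ln2 .
\end{equation}
This is data processing for the relative entropy, applied to the indicator of correctness.

\section{The Learning Problem}\label{SctProblem}

The learner knows $n$, $d$, $\varepsilon$ and the $c$-bounded distribution $D_\mu$. It receives copies of $|\psi_f\rangle$ for an unknown degree-$d$ PTF $f$. With probability at least $\frac23$ it has to output a Boolean function $h$, not necessarily a PTF, with
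\[
\Prb_{x\sim D_\mu}[h(x)\neq f(x)]\leq\varepsilon .
\]
Repetition and validation raise the confidence to $1-\delta$ in the usual way. Since $D_\mu$ is known, the learner can draw unlabelled points itself. These cost time but no examples.

Classically, $\mathcal O(n^d)$ examples suffice for constant $\varepsilon$, by linear programming and the VC bound \cite{SSBD}.

\section{Sampling Gradients from Quantum Examples}\label{SctGradient}

In this section $f$ is an arbitrary Boolean function with $\Gamma(f)\leq\Gamma$, where $\Gamma\geq1$ is known. We first use quantum examples to find a space of dimension about $n^{d-1/2}$ that nearly contains $f^{=d}$. Within that space, classical estimation is affordable.

\subsection{The Measurement}
Let $Y_i$ be the Pauli operator with $Y_i|x\rangle=\mathbf i\,x_i|x^i\rangle$, where $\mathbf i=\sqrt{-1}$. The basic subroutine is Algorithm \ref{AlgRecord}.

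\begin{algorithm}[ht]
\caption{Gradient sampling}\label{AlgRecord}
\begin{flushleft}
\textbf{Input}: One copy of $|\psi_f\rangle$\\
\textbf{Output}: A record $\omega=(A,(x_i)_{i\notin A},(y_i)_{i\in A})$\\
\textbf{Success Probability}: $\frac12$
\end{flushleft}
\begin{algorithmic}[1]
\State Apply a Hadamard gate to the label qubit and measure it. Fail on outcome $0$.
\State Choose $A\subseteq[n]$ uniformly at random.
\State For $i\in A$, measure $Y_i$ and obtain $y_i\in\{-1,1\}$.
\State For $i\notin A$, measure in the computational basis and obtain $x_i$.
\end{algorithmic}
\end{algorithm}

Fix $J\subseteq[n]$. We consider real vectors indexed by the pairs $(U,i)$ with $i\in J$, $U\subseteq[n]\setminus\{i\}$ and $|U|=d-1$. The target vector $\chi_J$ and the vector $z_J(\omega)$ of a record are
\[
\chi_J(U,i)=\hat f(U\cup\{i\}),\qquad
z_J(\omega)(U,i)=\begin{cases}\phi_U(x)\,y_i&\text{if } i\in A,\ U\cap A=\emptyset,\\0&\text{otherwise.}\end{cases}
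\]
Note that
\begin{equation}\label{EqNormZ}
\norm{z_J(\omega)}^2\leq Cn^{d-1}|J|.
\end{equation}
For $B\subseteq\{-1,1\}^n$ define
\[
R_B(U,i)=-\E\big[\one_B(x)\,\phi_{U\cup\{i\}}(x)\,f(x^i)\big].
\]
The next lemma writes $R_B$ as a weighted average of records. The weights are small whenever $B$ is small.

\begin{lemma}\label{LmmWeak}
For every $B$ there is a real function $\zeta$ of the record such that $\E_\omega[\zeta^2]\leq D_\mu(B)$ and $R_B=2^d\,\E_\omega[\zeta(\omega)z_J(\omega)]$.
\end{lemma}

\begin{proof}
We have $x_i\sqrt{D_\mu(x^i)/D_\mu(x)}=\phi_i(x)$, and hence
\[
\langle x|Y_i|\Psi_f\rangle=-\mathbf i\sqrt{D_\mu(x)}\,\phi_i(x)f(x^i).
\]
Let $O_{U,i}$ be $Y_i$ times the operator of multiplication by $\phi_U$. Then
\[
\langle\Psi_{\one_B}|O_{U,i}|\Psi_f\rangle=\mathbf i\,R_B(U,i).
\]

Fix $A$ and let $\{|\omega\rangle\}$ be the corresponding measurement basis. The outcome $\omega$ has probability $|\langle\omega|\Psi_f\rangle|^2$. For outcomes of positive probability put
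\[
\zeta(\omega)=\operatorname{Im}\frac{\langle\Psi_{\one_B}|\omega\rangle}{\langle\Psi_f|\omega\rangle}.
\]
Then $\E[\zeta^2\mid A]\leq\sum_\omega|\langle\Psi_{\one_B}|\omega\rangle|^2=D_\mu(B)$.

If $i\in A$ and $U\cap A=\emptyset$, then $O_{U,i}$ is diagonal in this basis, with eigenvalues $z_J(\omega)(U,i)$. Therefore
\[
\E[\zeta\,z_J(U,i)\mid A]=\operatorname{Im}\sum_\omega\langle\Psi_{\one_B}|\omega\rangle\,z_J(\omega)(U,i)\,\langle\omega|\Psi_f\rangle=R_B(U,i).
\]
The condition on $A$ holds with probability $2^{-d}$, and if it fails, then $z_J(U,i)=0$.
\end{proof}

The learner never needs to know $\zeta$. Its existence already forces $R_B$ to be close to the span of a few records. We now choose $B$ as the set of points of high sensitivity, which is small but carries nearly all of $\chi_J$.

\begin{lemma}\label{LmmSpan}
Let $\tau\geq1/n$, let $\gamma\in(0,1)$, and suppose that $I_i\leq\tau$ for all $i\in J$. For independent records $\omega_1,\dots,\omega_M$,
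\[
\E\,\dist\big(\chi_J,\spn\{z_J(\omega_1),\dots,z_J(\omega_M)\}\big)^2\leq C\gamma^2+C\,\frac{n^{d-1}|J|\,\tau\,\Gamma^2L^{d-1}}{\gamma^4M}.
\]
\end{lemma}

\begin{proof}
Write $S=U\cup\{i\}$. The function $f\one_{P_i^c}$ does not depend on $x_i$, so $\hat f(S)=\E[f\one_{P_i}\phi_S]$. Together with $f(x^i)=f(x)(1-2\cdot\one_{P_i}(x))$ this gives
\begin{equation}\label{EqSplit}
R_B(U,i)=2\hat f(S)-\widehat{f\one_B}(S)-2e_B(U,i),
\end{equation}
where $e_B(U,i)=\E[f\one_{P_i\setminus B}\,\phi_S]$. If $B$ is the whole cube, then $R_B=\chi_J$. In general, each $S$ arises from at most $d$ pairs $(U,i)$, so Bessel's inequality yields
\begin{equation}\label{EqBias}
\norm{\chi_J-\tfrac12R_B}\leq\tfrac12\sqrt{d\,D_\mu(B)}+\norm{e_B}.
\end{equation}

Take $B=\{s_f>t\}$ for some $t>0$, and put $b_i=D_\mu(P_i\setminus B)$. Then $b_i\leq\tau$ for $i\in J$, and
\[
D_\mu(B)\leq\Gamma/\sqrt t,\qquad \sum_ib_i=\E[s_f\one_{s_f\leq t}]\leq\Gamma\sqrt t .
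\]
Let $u_i=f\one_{P_i\setminus B}\,\phi_i$, so that $e_B(U,i)=\hat u_i(U)$. H\"older's inequality and \eqref{EqHyper} with $q=L$ give, for $i\in J$,
\[
\sum_Ue_B(U,i)^2\leq\norm{u_i^{=d-1}}_2^2\leq CL^{d-1}\norm{u_i}_{L/(L-1)}^2\leq CL^{d-1}b_i^{2-2/L}.
\]
Since $b_i^{1-2/L}\leq\tau^{1-2/L}\leq\tau n^{2/L}\leq e^2\tau$, summing over $i\in J$ yields
\[
\norm{e_B}^2\leq C_1L^{d-1}\tau\,\Gamma\sqrt t
\]
for a constant $C_1$. Choose $t$ so that the right-hand side equals $\gamma^2$. Then
\[
D_\mu(B)\leq\beta:=C_1L^{d-1}\tau\,\Gamma^2/\gamma^2 .
\]

If $\beta\leq\gamma^2$, we apply \eqref{EqBias} and Lemma \ref{LmmWeak} to this set $B$. Otherwise we apply Lemma \ref{LmmWeak} to the whole cube, whose measure is $1\leq\beta/\gamma^2$. In both cases we obtain a multiple $\zeta'$ of $\zeta$ with
\[
\norm{\chi_J-\E[\zeta'z_J]}\leq C\gamma,\qquad\E[\zeta'^2]\leq C\beta/\gamma^2 .
\]
The vector $\frac1M\sum_j\zeta'(\omega_j)z_J(\omega_j)$ lies in the span of the records and has mean $\E[\zeta'z_J]$. By \eqref{EqNormZ}, its expected squared distance from the mean is at most $Cn^{d-1}|J|\beta/(\gamma^2M)$.
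\end{proof}

\subsection{Estimating the Fourier Coefficients}
If all influences in $J$ are comparable, the product $|J|\tau$ in Lemma \ref{LmmSpan} is at most of the order of the total influence. Algorithm \ref{AlgFourier} therefore groups the coordinates by influence. It uses the linear map
\[
\pi(z)=\sum_{(U,i)}z(U,i)\,\phi_{U\cup\{i\}},
\]
which satisfies $\norm{\pi(z)}_2\leq\sqrt d\,\norm z$.

\begin{algorithm}[ht]
\caption{Estimation of the degree-$d$ part}\label{AlgFourier}
\begin{flushleft}
\textbf{Input}: Copies of $|\psi_f\rangle$, as well as $\mu$, $d$, $\Gamma$ and $\gamma$\\
\textbf{Output}: A polynomial $\tilde f$ and numbers $\tau_1,\dots,\tau_n$\\
\textbf{Success Probability}: $\geq\frac9{10}$
\end{flushleft}
\begin{algorithmic}[1]
\State Draw $\lceil C\sqrt nL\rceil$ Fourier samples. Let $\tau_i$ be $n^{-1/2}$ plus the fraction of them that contain $i$.
\State Put $J_\ell=\{i:2^{-\ell}<\tau_i\leq2^{1-\ell}\}$ for $\ell\geq0$.
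\State Obtain $M=\lceil Cn^{d-1/2}\Gamma^3L^{d+2}\gamma^{-6}\rceil$ records from Algorithm \ref{AlgRecord}.
\State Compute an orthonormal basis $(v_k)$ of $W=\spn\{\pi(z_{J_\ell}(\omega_j)):\ell\geq0,\ j\leq M\}$.
\State Draw $\lceil400LM/\gamma^2\rceil$ classical examples and put $\tilde f=\sum_k\hat\E[fv_k]\,v_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{ThmFourier}
Let $D_\mu$ be known and $c$-bounded, let $\Gamma\geq1$ and $\gamma\in(0,1)$, and let $f$ be any Boolean function with $\Gamma(f)\leq\Gamma$. Algorithm \ref{AlgFourier} uses
\[
\mathcal O\big(n^{d-1/2}\,\Gamma^3L^{d+3}\gamma^{-8}\big)
\]
copies of $|\psi_f\rangle$ and time polynomial in $n$, $\Gamma$ and $1/\gamma$. With probability at least $\frac9{10}$ we have $\norm{\tilde f-f^{=d}}_2\leq\gamma$ and
\begin{equation}\label{EqTau}
I_i\leq2\tau_i/c\ \text{ for all }i,\qquad\sum_i\tau_i\leq3\Gamma\sqrt n .
\end{equation}
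\end{theorem}

\begin{proof}
A constant-factor surplus of copies provides enough successful runs in steps 1 and 3, except with probability $\frac1{100}$.

A Fourier sample contains $i$ with probability $\sigma_i^2I_i$. By Bernstein's inequality and a union bound, with probability at least $\frac{99}{100}$ every $\tau_i$ lies between $\frac12$ and $\frac32$ times $\sigma_i^2I_i+n^{-1/2}$. This implies \eqref{EqTau}, which we now assume.

As $n^{-1/2}\leq\tau_i\leq2$, at most $L$ of the sets $J_\ell$ are non-empty. Each of these satisfies the hypothesis of Lemma \ref{LmmSpan} with $\tau=2^{2-\ell}/c$, and
\[
|J_\ell|\,\tau\leq\frac4c\sum_i\tau_i\leq C\Gamma\sqrt n .
\]
Apply the lemma with accuracy $\gamma_0=\gamma/(C_2\sqrt L)$, for a large constant $C_2$. Our choice of $M$ ensures $M\geq n^{d-1/2}\Gamma^3L^{d-1}\gamma_0^{-6}$. So each $\chi_{J_\ell}$ has expected squared distance at most $C\gamma_0^2$ from the span of its records.

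By Markov's inequality, with probability at least $\frac{99}{100}$ the vector $\chi_{[n]}=\bigoplus_\ell\chi_{J_\ell}$ is within $\gamma/2$ of the direct sum of these spans. The map $\pi$ sends this direct sum to $W$, and it sends $\chi_{[n]}$ to $d\cdot f^{=d}$. Hence $\dist(f^{=d},W)\leq\gamma/2$.

Let $\Pi_W$ be the orthogonal projection onto $W$. Since $W\subseteq\spn\{\phi_S:|S|=d\}$, we have $\Pi_Wf=\Pi_Wf^{=d}$. Each $fv_k$ has variance at most $1$ and $\dim W\leq LM$, so $\E\norm{\tilde f-\Pi_Wf}_2^2\leq\gamma^2/400$. Thus $\norm{\tilde f-\Pi_Wf}_2\leq\gamma/2$ with probability at least $\frac{99}{100}$, and the claim follows by the triangle inequality.
\end{proof}

\section{Quantum Sample Complexity Upper Bounds}\label{SctUpper}

If the polynomial $p$ defining $f$ had a good margin, accurate low-degree coefficients would suffice for learning. On the cube, however, $p$ may be tiny on a constant fraction of the inputs and huge elsewhere. We show that this can be attributed to a space of only about $n^{d-1/2}$ monomials, whose coefficients we can afford to fit on classical examples.

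\subsection{Anticoncentration Relative to a Weight Function}
For $H\subseteq[n]$ and a function $p$ put
\[
p^{d,H}=\sum_{|S|=d,\ S\cap H=\emptyset}\hat p(S)\phi_S .
\]
Let $V_H$ be the span of the remaining $\phi_S$ with $|S|\leq d$. For $d\geq1$ it contains the constants, and $\dim V_H\leq(|H|+d)n^{d-1}$.

The following lemma is proved in Appendix \ref{SctProofs}. It places no restriction on the size of the component of $p$ in $V_H$.

\begin{lemma}\label{LmmAnti}
For $d\geq0$ and $c\in(0,1]$ there is $K=K(d,c)\geq1$ with the following property. Let $D_\mu$ be $c$-bounded, let $\varepsilon\in(0,\frac12]$ and put $\lambda=\varepsilon^K$. Let $g:\{-1,1\}^n\to[0,1]$ satisfy $\E[g]\geq\varepsilon$ and $\Delta_i(g)\leq\lambda$ for all $i\notin H$. Then every polynomial $p$ of degree at most $d$ satisfies
\[
\E\big[g\cdot\one\{|p|\geq\lambda\norm{p^{d,H}}_2\}\big]\geq\lambda .
\]
\end{lemma}

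\subsection{A Weak Learner}
Fix $\varepsilon\in(0,\frac12]$ and put
\[
\lambda=(\varepsilon/4)^K,\qquad\alpha=\lambda^4/32 .
\]
For a hypothesis $h:\{-1,1\}^n\to[-1,1]$ define the residual $r=f-h$ and the weight $g=(1-fh)/2\in[0,1]$. Thus $r=2gf$. Let $\ell(t)=\max\{1-t,0\}^2$.

\begin{lemma}\label{LmmWeakLearner}
Let $D_\mu$ be $c$-bounded and let $f$ be a degree-$d$ PTF. Suppose that $\E[g]\geq\varepsilon/4$ and that $\Delta_i(g)\leq\lambda$ for $i\notin H$. Let $u=u^{d,H}$ satisfy $\norm{u-r^{d,H}}_2\leq\lambda^2$, and put $V=V_H+\mathbb Ru$.

Draw $m\geq\dim V$ classical examples and let $q\in V$ minimize $\hat\E[g\,\ell(fq)]$. Then $\E[r\clip(q)]\geq\alpha$, except with probability at most
\[
\frac C{\alpha^2m}+\frac C\alpha\sqrt{\frac{\dim V\cdot\ln(em)}m}.
\]
\end{lemma}

\begin{proof}
Let $p$ have degree at most $d$ and satisfy $fp>0$. If $p^{d,H}\neq0$, rescale $p$ so that $\norm{p^{d,H}}_2=1$. Otherwise, rescale it so that $|p|\geq\lambda$ everywhere. Put $b=\lambda\one\{|p|\geq\lambda\}$. Then $b\leq fp$. Moreover, $\E[gb]\geq\lambda^2$, by Lemma \ref{LmmAnti} in the first case and trivially in the second.

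Let $e$ be the component of $p^{d,H}$ orthogonal to $u$, and put $v=p-e$. Then $v\in V$ and $\norm e_2\leq1$. Since $e=e^{d,H}$ and $e\perp u$,
\[
|\E[gfe]|=\tfrac12|\langle r^{d,H}-u,e\rangle|\leq\lambda^2/2 .
\]
The function $Z=b-fe$ thus satisfies
\[
fv\geq Z,\qquad\E[gZ]\geq\lambda^2/2,\qquad\norm Z_2\leq2 .
\]

Put $\eta=\lambda^2/8$ and $X=g\cdot(2\eta Z-\eta^2Z^2)$. Then
\[
\E[X]\geq\eta\lambda^2-4\eta^2=2\alpha,
\]
and $\E[X^2]\leq C$ by \eqref{EqHyper} applied to $e$. By Chebyshev's inequality, $\hat\E[X]\geq\frac32\alpha$ except with probability $C/(\alpha^2m)$.

The loss $\ell$ is non-increasing and $\ell(t)\leq(1-t)^2$. Hence $g\,\ell(\eta fv)\leq g(1-\eta Z)^2=g-X$. By the minimality of $q$,
\[
\hat\E[g\,\ell(fq)]\leq\hat\E[g]-\tfrac32\alpha .
\]
On the other hand, $\ell(fq)\geq(1-f\clip(q))^2\geq1-2f\clip(q)$. Multiplying by $g$ and using $r=2gf$, we get $\hat\E[r\clip(q)]\geq\frac32\alpha$. Finally, \eqref{EqVC} and Markov's inequality bound the probability that the true correlation is smaller by more than $\alpha/2$.
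\end{proof}

\subsection{The Learning Algorithm}
Algorithm \ref{AlgMain} boosts this weak learner for $T=\lceil\alpha^{-2}\rceil+1$ rounds. The number $m$ of examples per round is fixed in the proof.

\begin{algorithm}[ht]
\caption{Learning polynomial threshold functions}\label{AlgMain}
\begin{flushleft}
\textbf{Input}: Copies of $|\psi_f\rangle$ for a degree-$d$ PTF $f$, as well as $\mu$, $d$ and $\varepsilon$\\
\textbf{Output}: A hypothesis with error at most $\varepsilon$\\
\textbf{Success Probability}: $\geq\frac23$
\end{flushleft}
\begin{algorithmic}[1]
\State Run Algorithm \ref{AlgFourier} with $\Gamma=\Gamma_*$ and $\gamma=\lambda^2/2$. Obtain $\tilde f$ and $(\tau_i)$. Put $h_0=0$.
\For{$t=0,\dots,T-1$}
\State From unlabelled points, compute $\tilde h$ with $\norm{\tilde h-h_t^{=d}}_2\leq\lambda^2/2$.
\State From unlabelled points, compute $\delta_i$ with $|\delta_i-\Delta_i(h_t)|\leq\lambda/4$ for all $i$.
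\State Put $H=\{i:\tau_i\geq c\lambda/4\text{ or }\delta_i\geq\lambda/2\}$ and $u=(\tilde f-\tilde h)^{d,H}$.
\State On $m$ fresh classical examples, minimize $\hat\E[\frac{1-fh_t}2\,\ell(fq)]$ over $q\in V_H+\mathbb Ru$.
\State With the minimizer $q_t$, put $h_{t+1}=\clip(h_t+\alpha\clip(q_t))$.
\EndFor
\State Output the best of $\sgn(h_0),\dots,\sgn(h_T)$ on $\lceil C\varepsilon^{-2}\ln T\rceil$ fresh classical examples.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{ThmMain}
For all $d\geq1$ and $c\in(0,1]$ there is a constant $C$ such that the following holds. Let $D_\mu$ be known and $c$-bounded, let $f$ be a degree-$d$ PTF, and let $\varepsilon\in(0,\frac12]$. With probability at least $\frac23$, Algorithm \ref{AlgMain} outputs a hypothesis with error at most $\varepsilon$. It uses at most
\[
n^{d-1/2}(L/\varepsilon)^C
\]
copies of $|\psi_f\rangle$ and runs in time polynomial in $n$ and $1/\varepsilon$. All its quantum operations are single-qubit measurements in bases that can be chosen in advance.
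\end{theorem}

\begin{proof}
By Lemma \ref{LmmSurface} and Theorem \ref{ThmFourier}, step 1 respects the claimed bounds and succeeds with probability at least $\frac9{10}$. The function $h_t$ is known and bounded. So polynomially many unlabelled points make all estimates in steps 3 and 4 correct with probability at least $\frac{99}{100}$. Assume that these steps succeed, and write $r_t$ and $g_t$ for the residual and the weight of $h_t$.

\emph{The set $H$ is small.} Since $\clip$ is $1$-Lipschitz, Lemma \ref{LmmSurface} gives
\[
\sum_i\Delta_i(h_t)\leq2t\alpha\Gamma_*\sqrt n\leq C\Gamma_*\sqrt n/\alpha .
\]
Every $i$ with $\delta_i\geq\lambda/2$ has $\Delta_i(h_t)\geq\lambda/4$. Together with \eqref{EqTau} this shows $|H|\leq C\Gamma_*\sqrt n/(\alpha\lambda)$. Hence
\[
\dim(V_H+\mathbb Ru)\leq n^{d-1/2}(L/\varepsilon)^C .
\]
We can therefore fix $m\leq n^{d-1/2}(L/\varepsilon)^{C}$, with a larger $C$, so that the failure probability in Lemma \ref{LmmWeakLearner} is at most $1/(100T)$.

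\emph{The weak learner applies.} For $i\notin H$ we have $I_i\leq2\tau_i/c\leq\lambda/2$ and $\Delta_i(h_t)\leq\frac34\lambda$. Thus
\[
\Delta_i(g_t)\leq I_i+\tfrac12\Delta_i(h_t)\leq\lambda .
\]
Also $\norm{u-r_t^{d,H}}_2\leq\lambda^2$. Consequently, with probability at least $\frac{99}{100}$, every round with $\E[g_t]\geq\varepsilon/4$ achieves $\E[r_t\clip(q_t)]\geq\alpha$.

\emph{Progress.} Clipping does not increase the distance to $f$. So in every such round
\[
\E[r_{t+1}^2]\leq\E[(r_t-\alpha\clip(q_t))^2]\leq\E[r_t^2]-\alpha^2 .
\]
As $\E[r_0^2]=1$, some $t\leq T$ has $\E[g_t]<\varepsilon/4$. We have $g_t\geq\frac12$ wherever $\sgn(h_t)\neq f$, so this $\sgn(h_t)$ has error less than $\varepsilon/2$. By Hoeffding's inequality, the last step then selects a hypothesis with error at most $\varepsilon$, with probability at least $\frac{99}{100}$. The failure probabilities add up to less than $\frac13$.

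\emph{Resources.} There are $T\leq\varepsilon^{-C}$ rounds, which gives the bound on the number of copies. Step 6 is a convex quadratic program of polynomial size. Each copy is used for Fourier sampling, for Algorithm \ref{AlgRecord}, or as a classical example. All three are product measurements that do not depend on earlier outcomes.
\end{proof}

\begin{remark}
Large coefficients cause no problem with precision. The space $V_H$ is also spanned by the monomials $\prod_{i\in S}x_i$ with $|S|<d$, or with $|S|=d$ and $S\cap H\neq\emptyset$. It is therefore represented exactly. The records, the polynomial $u$ and the weights in step 6 enter only through inequalities with inverse-polynomial tolerance. They can be rounded to rationals, the weights downwards, at the cost of changing constants.
\end{remark}

\section{Sample Complexity Lower Bounds}\label{SctLower}

Both lower bounds use the same family. Let $n\geq d$ and fix disjoint blocks $B_1,\dots,B_d\subseteq[n]$ of size $b=\lfloor n/d\rfloor$. Let $\mathcal S$ consist of the $N=b^d$ sets that are formed by one element of each block. For $a\in\{-1,1\}^{\mathcal S}$ put
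\[
p_a=N^{-1/2}\sum_{S\in\mathcal S}a_S\phi_S,\qquad f_a=\sgn(p_a).
\]
Let $\kappa=(c/8)^d$ and $\varepsilon_0=\kappa^2/16$.

\begin{lemma}\label{LmmFamily}
Let $D_\mu$ be $c$-bounded.
\begin{enumerate}
\item[(i)] Every Boolean function $h$ is within error $\varepsilon_0$ of $f_a$ for at most a fraction $e^{-\kappa^2N/8}$ of all $a$.
\item[(ii)] We have $\Inf(f_a)\leq\sqrt{dn}$ for all $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) H\"older's inequality and \eqref{EqHyper} give
\[
\E[f_ap_a]=\norm{p_a}_1\geq\norm{p_a}_2^3/\norm{p_a}_4^2\geq\kappa .
\]
If $h$ has error at most $\varepsilon_0$, then $\E[hp_a]\geq\kappa-2\sqrt{\varepsilon_0}=\kappa/2$. But $\E[hp_a]=N^{-1/2}\sum_Sa_S\hat h(S)$ and $\sum_S\hat h(S)^2\leq1$. The claim follows from Hoeffding's inequality for uniformly random $a$.

(ii) Fix all variables outside one block. What remains is a halfspace $f'$ on $b$ variables, which is monotone or antimonotone in each of them. Hence $|\hat f'(\{i\})|=\sigma_iI_i(f')$, and
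\[
\Inf(f')\leq\sum_i|\hat f'(\{i\})|\leq\sqrt b .
\]
Averaging over the fixed variables and summing over the blocks gives $\Inf(f_a)\leq d\sqrt b\leq\sqrt{dn}$.
\end{proof}

By (i) and \eqref{EqFano}, for uniformly random $a$ and large $n$, the output $h$ of any learner with error $\varepsilon_0$ satisfies
\begin{equation}\label{EqInfo}
I(a:h)\geq\kappa^2N/12-\ln2=\Omega(n^d).
\end{equation}

\subsection{Classical Sample Complexity Lower Bounds}
The following bound is standard and is included for comparison.

\begin{theorem}\label{ThmClassical}
For every $c$-bounded $D_\mu$, learning degree-$d$ PTFs to error $\varepsilon_0$ requires $\Omega(n^d)$ classical examples.
\end{theorem}

\begin{proof}
The inputs are independent of $a$ and each label is one bit. So $m$ examples give $I(a:h)\leq m\ln2$. Now apply \eqref{EqInfo}.
\end{proof}

\subsection{Quantum Sample Complexity Lower Bounds}
A quantum example can carry more than one bit, but the total influence limits how much.

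\begin{lemma}\label{LmmHolevo}
Let $\mu\in(-1,1)^n$ and $1\leq I\leq n$. Let $f$ be a random Boolean function, determined by a random variable $a$, that always satisfies $\Inf(f)\leq I$. The outcome $h$ of any measurement on $m$ copies of $|\psi_f\rangle$ satisfies
\[
I(a:h)\leq2mI\ln(en/I).
\]
\end{lemma}

\begin{proof}
Let $\rho=\E_a|\psi_f\rangle\langle\psi_f|$. By Holevo's bound and subadditivity, $I(a:h)\leq mS(\rho)$. The von Neumann entropy $S(\rho)$ is at most the Shannon entropy of the outcome of a measurement in any orthonormal basis \cite{NC}.

Take the basis used for Fourier sampling. The label bit is uniform. If it is $0$, the remaining outcome is $\emptyset$. If it is $1$, the remaining outcome is a random subset of $[n]$ of expected size $k\leq I$. By subadditivity and concavity of the binary entropy $H_2$, such a subset has entropy at most
\[
nH_2(k/n)\leq k\ln(en/k)\leq I\ln(en/I).
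\]
Hence $S(\rho)\leq\ln2+\frac12I\ln(en/I)\leq2I\ln(en/I)$.
\end{proof}

\begin{theorem}\label{ThmQuantumLower}
For every $c$-bounded $D_\mu$, learning degree-$d$ PTFs to error $\varepsilon_0$ requires $\Omega(n^{d-1/2}/\ln n)$ quantum examples. This holds for arbitrary joint measurements and unlimited computation.
\end{theorem}

\begin{proof}
Combine \eqref{EqInfo} with Lemma \ref{LmmHolevo} for $I=\sqrt{dn}$, which applies by Lemma \ref{LmmFamily}(ii).
\end{proof}

The same argument limits the advantage for every concept class.

\begin{theorem}\label{ThmInfluence}
Let $\mu\in(-1,1)^n$ be known and let $1\leq I\leq n$. Let $\mathcal F$ be a class of Boolean functions with $\Inf(f)\leq I$ for all $f\in\mathcal F$. If $\mathcal F$ can be learned w.r.t.\ $D_\mu$ to error $\varepsilon$ from $m\geq1$ quantum examples, then it can be learned to error $4\varepsilon$, not necessarily efficiently, from
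\[
\mathcal O\big(mI\ln(en/I)/\varepsilon\big)
\]
classical examples. The implied constant is absolute.
\end{theorem}

\begin{proof}
Let $\mathcal N\subseteq\mathcal F$ be a maximal set of functions that pairwise disagree with probability more than $2\varepsilon$. Every hypothesis is within error $\varepsilon$ of at most one of them. For the uniform prior on $\mathcal N$, \eqref{EqFano} and Lemma \ref{LmmHolevo} give $\ln|\mathcal N|=\mathcal O(mI\ln(en/I))$.

By maximality, every target is within error $2\varepsilon$ of some member of $\mathcal N$. As in \cite{BI}, draw $\mathcal O((1+\ln|\mathcal N|)/\varepsilon)$ examples and minimize the empirical error over $\mathcal N$. By the multiplicative Chernoff bound, with probability at least $\frac23$ that member has empirical error at most $3\varepsilon$, while every member with error above $4\varepsilon$ has empirical error above $3\varepsilon$.
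\end{proof}

For example, constant-depth circuits of polynomial size have polylogarithmic total influence w.r.t.\ the uniform distribution \cite{Boppana}. In the sense of Theorem \ref{ThmInfluence}, and for constant error, their advantage in sample complexity is at most polylogarithmic.

\begin{remark}\label{RmkBias}
The bound on the bias cannot be dropped from Theorem \ref{ThmMain}. Let $\mu_i=1-2/n$ for all $i$. Every Boolean function then has $\Inf(f)\leq\sum_i\sigma_i^2\leq4$. Consider the PTFs
\[
\sgn\Big(\sum_{S\in\mathcal S}a_S\prod_{i\in S}\frac{1-x_i}2\Big).
\]
On the input whose $-1$ entries are exactly $S\in\mathcal S$, such a function takes the value $a_S$. These $N$ inputs are equally likely and have total probability at least $\theta=(2d)^{-d}/e$.

A hypothesis with error at most $\theta/4$ thus recovers three quarters of the $a_S$. A fixed hypothesis does so for at most a fraction $e^{-N/8}$ of all $a$. By \eqref{EqFano} and Lemma \ref{LmmHolevo}, $\Omega(n^d/\ln n)$ quantum examples are necessary.
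\end{remark}

\section{Conclusion and Outlook}

For fixed degree, small constant error and a known product distribution of bounded bias, the quantum sample complexity of polynomial threshold functions is $\tilde\Theta(n^{d-1/2})$. It is attained in polynomial time with single-qubit measurements. As for parities, the advantage over classical data is the total influence, up to logarithms. Our results leave several questions open.
\begin{itemize}
\item What is the correct dependence on $\varepsilon$? Our exponent grows with $d$, and we made no attempt to optimize it.
\item How does the sample complexity interpolate between bounded bias and the extreme bias of Remark \ref{RmkBias}?
\item Does the same bound hold when $\mu$ is unknown? Algorithm \ref{AlgRecord} does not use $\mu$, but the other steps do.
\item How much adversarial label noise can be tolerated before the advantage disappears?
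\end{itemize}

\appendix
\section{Proofs}\label{SctProofs}

\begin{proof}[Proof of Lemma \ref{LmmSurface}]
Generate $x\sim D_\mu$ coordinate by coordinate. With probability $|\mu_i|$ set $x_i=\sgn(\mu_i)$. Otherwise call $i$ \emph{free} and choose $x_i$ uniformly. Let $s'$ be the number of free $i$ with $x\in P_i$.

Conditioned on the set of free coordinates, $s'$ is the sensitivity of a degree-$d$ PTF on at most $n$ variables at a uniform point. So $\E\sqrt{s'}\leq CL^C$ by \cite[Theorem 1.1]{CSTVZ}. Conditioned on $x$, each $i$ is free with probability at least $\frac{1-|\mu_i|}{1+|\mu_i|}\geq c/2$. Hence, whenever $s_f(x)>0$,
\[
\E[\sqrt{s'}\mid x]\geq\frac{\E[s'\mid x]}{\sqrt{s_f(x)}}\geq\frac c2\sqrt{s_f(x)} .
\]
This proves the first claim.

It follows that every degree-$d$ PTF satisfies $\sum_i\Delta_i(f)=2\sum_iI_i\leq2\Gamma_*\sqrt n$. The second claim follows because $\clip(q)=\frac12\int_{-1}^1\sgn(q-\theta)\,d\theta$ is an average of such PTFs.
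\end{proof}

\begin{proof}[Proof of Lemma \ref{LmmAnti}]
We use induction on $d$. For $d=0$ the polynomial $p=p^{0,H}$ is constant and $K=1$ works.

Let $d\geq1$. There is nothing to prove if $p^{d,H}=0$, so assume $\norm{p^{d,H}}_2=1$. Put $\lambda'=\varepsilon^{K(d-1,c)}$ and $\vartheta=\varepsilon^{K'}$, where $K'$ depends only on $d$ and $c$ and is chosen in Case 2. Since $\varepsilon\leq\frac12$, we can then choose $K$ so that
\[
\lambda\leq\min\{c\lambda'/4,\ \lambda'\vartheta,\ \varepsilon/2\}.
\]
Let $w_i=\sum_{S\ni i}\hat p(S)^2$, where the sum runs over the sets with $|S|=d$ and $S\cap H=\emptyset$.

\emph{Case 1: $w_i\geq\vartheta^2$ for some $i$.} Then $i\notin H$. Write $p=p_0+\phi_ip_1$, where $p_0$ and $p_1$ do not depend on $x_i$. The polynomial $p_1$ has degree at most $d-1$, and $\norm{p_1^{d-1,H}}_2^2=w_i$. By induction, the set $F=\{|p_1|\geq\lambda'\vartheta\}$ satisfies $\E[g\one_F]\geq\lambda'$.

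Let $G=\{|p|\geq\lambda'\vartheta\}$. We have $|p(x)-p(x^i)|=2|p_1(x)|/\sigma_i\geq2|p_1(x)|$. So for $x\in F$, at least one of $x$ and $x^i$ lies in $G$. Therefore
\[
g(x)\one_F(x)\leq g(x)\one_G(x)+g(x^i)\one_G(x^i)+|g(x)-g(x^i)| .
\]
Taking expectations and using $D_\mu(x)/D_\mu(x^i)\leq(2-c)/c$ gives
\[
\lambda'\leq\frac2c\,\E[g\one_G]+\lambda .
\]
Thus $\E[g\one_G]\geq c\lambda'/4\geq\lambda$. As $\lambda'\vartheta\geq\lambda$, the claim follows.

\emph{Case 2: $w_i<\vartheta^2$ for all $i$.} We show that $\Prb[|p|<\vartheta]\leq\varepsilon/2$. This suffices, because then $\E[g\one\{|p|\geq\vartheta\}]\geq\varepsilon/2\geq\lambda$ and $\vartheta\geq\lambda$.

Given a partition $A_1,\dots,A_d$ of $[n]\setminus H$, call a set of size $d$ \emph{transversal} if it meets every $A_j$. In a uniformly random partition, a fixed $d$-subset of $[n]\setminus H$ is transversal with probability $d!/d^d\geq e^{-d}$. So we can fix a partition with
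\[
\nu^2:=\sum_{S\text{ transversal}}\hat p(S)^2\geq e^{-d}.
\]

Let $x,x'\sim D_\mu$ be independent. For $o\in\{0,1\}^d$, let $x^{(o)}$ agree with $x'$ on the parts $A_j$ with $o_j=1$ and with $x$ elsewhere. Applying the Cauchy--Schwarz inequality once for each part gives
\begin{equation}\label{EqBox}
\Prb[|p|<\vartheta]^{2^d}\leq\Prb\big[|p(x^{(o)})|<\vartheta\text{ for all }o\big].
\end{equation}
In the alternating sum over $o$, every $\phi_S$ that misses some $A_j$ cancels. Since $\deg p\leq d$, only the transversal sets remain:
\[
\sum_o(-1)^{|o|}p(x^{(o)})=2^{d/2}\sum_{S\text{ transversal}}\hat p(S)\prod_{i\in S}\xi_i=:2^{d/2}\nu\,Q,
\]
where $\xi_i=(\phi_i(x)-\phi_i(x'))/\sqrt2$.

The $\xi_i$ are independent, have mean $0$ and variance $1$, and satisfy $|\xi_i|\leq\sqrt2/\sigma_i\leq\sqrt{2/c}$. So Lemma \ref{LmmInvariance} applies to $Q$ with $\tau=e^d\vartheta^2$. The event on the right of \eqref{EqBox} implies $|Q|\leq(2e)^{d/2}\vartheta$. Hence
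\[
\Prb[|p|<\vartheta]^{2^d}\leq C\vartheta^{1/(4d)} .
\]
Choose $K'$ so that the right-hand side is at most $(\varepsilon/2)^{2^d}$ for all $\varepsilon\leq\frac12$. This completes the induction.
\end{proof}

\end{document}
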